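\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Transitive Orientation with Order Constraints:\\
A Proof by Topological Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Fekete, K\"ohler, and
Teich: a partial order whose arcs lie on edges of a finite comparability graph
extends to a transitive orientation of that graph if and only if propagating
$P_3$ implications and transitivity implications produces no conflict. The
original proof rests on Gallai's theory of modular decomposition. Here the
extension comes from a topological sort of the implied arcs, with ties broken
according to an arbitrary transitive orientation of the graph. Its correctness
is checked by one minimal-counterexample argument on four vertices, without
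modules, implication classes, or a triangle lemma.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Packing and Order Constraints}
A schedule determines a graph on its jobs, in which two jobs are adjacent if one
is finished before the other begins. Directing each edge from the earlier job to
the later one gives a transitive orientation. A packing of boxes determines one
such graph for each coordinate axis. Fekete, K\"ohler, and Teich~\cite{FKT}
solve packing problems with precedence constraints by a branch-and-bound search
over these graphs. The constraints prescribe the directions of some edges, so
one has to know when prescribed directions in a comparability graph can be
completed to a transitive orientation.

The main theorem of~\cite{FKT} says that two local rules settle this question.
The edges of an induced path on three vertices must both enter or both leave its
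middle vertex, and arcs $(u,v)$ and $(v,w)$ require the arc $(u,w)$. In a
comparability graph, a completion exists exactly when repeated use of these
rules leads to no contradiction.

\paragraph{Related Work}
For complements of interval graphs, the completion problem was solved
algorithmically by Korte and M\"ohring~\cite{KM}. For general comparability
graphs, the literature offers three approaches.

The first is Gallai's modular decomposition~\cite{Gallai}. The proof
in~\cite{FKT} quotes his descriptions of the implication classes and of all
transitive orientations, and then treats the parallel, prime, and series nodes
of the decomposition tree in turn. Brignall, Mandrick, and Vatter~\cite{BMV}
recently gave a short proof of one ingredient, Gallai's theorem on prime graphs.
M\"unch, Rutter, and Stumpf~\cite{MRS} use the decomposition to solve the
completion problem in linear time.

The second is due to Klav\'{\i}k, Kratochv\'{\i}l, Krawczyk, and
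Walczak~\cite{KKKW}, who adapt Golumbic's recognition algorithm so that it
processes the prescribed edges first. This relies on the correctness of that
algorithm, whose standard proof uses the Triangle Lemma on implication
classes~\cite[Chapter~5]{Golumbic}.

The third, and the closest to ours, is the lexicographic method of Hell and
Huang~\cite{HH}. Given any vertex ordering of a comparability graph, it
repeatedly directs the lexicographically first unoriented edge forward and
propagates this choice through its implication class. The result is transitive.
Applying this to a topological ordering of the implied arcs yields the theorem
of~\cite{FKT}; this is the shortest derivation from earlier work that we know.
Charbit, Habib, and Sorondo~\cite{CHS} use the method in this manner for
temporal graphs. Written out in full, the derivation has three parts: showing
that implication classes can be oriented consistently, transporting a directed
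triangle along a sequence of implications of arbitrary length, and excluding a
lexicographically first directed triangle. Bang-Jensen, Huang, and
Zhu~\cite[Theorem~4.4]{BHZ} prove an analogous completion theorem for acyclic
local tournament orientations of proper interval graphs.

The devices we use are familiar. The sorting procedure is Kahn's~\cite{Kahn},
run with priorities. In this form it was used by H.~Koehler~\cite{Koehler} for a
different task, merging a partial order with a transitive orientation of its
incomparability graph. The idea that breaking ties by a good vertex ordering can
produce another good ordering appears in the work of Corneil, Dusart, Habib, and
K\"ohler~\cite{CDHK} on searches in cocomparability graphs.

\paragraph{Results of this paper}
Our contribution is a simpler proof of the theorem of Fekete, K\"ohler, and
Teich. By hypothesis the graph has some transitive orientation, although it may
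disagree with the prescribed arcs. We number the vertices along this
orientation. Provided that the implied arcs form no directed cycle, we sort them
topologically, always taking the available vertex of smallest number.
Lemma~\ref{lem:sort} shows that directing all edges along the new ordering is
again transitive.

Compared with the lexicographic method, only an extremal argument remains. We
never form implication classes, and we never follow a sequence of implications:
the argument inspects one induced path on three vertices and one further vertex.
It uses none of the results cited above. It also shows that, in a comparability
graph, the transitivity rule can be replaced by a test for directed cycles. This
form of the criterion follows from~\cite{Gallai} or~\cite{HH} as well, and we do
not claim it as new.

Section~\ref{sec:prelim} fixes terminology, and Section~\ref{sec:implied} states
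the theorem. The proof is in Section~\ref{sec:extend}.
Section~\ref{sec:comp} adds an example and the cost of the construction.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Graphs}
Throughout, $G=(V,E)$ is a finite simple graph with $n$ vertices. An \emph{arc}
of $G$ is an ordered pair $(u,v)$ with $\{u,v\}\in E$. A \emph{partial
orientation} is a set of arcs containing at most one of the two arcs of each
edge, and an \emph{orientation} contains exactly one. A set of arcs is
\emph{transitive} if it contains $(u,w)$ whenever it contains $(u,v)$ and
$(v,w)$. It is \emph{acyclic} if it has no directed cycle, where two opposite
arcs count as a cycle. A transitive partial orientation is acyclic, since a
shortest cycle would have length at least three and transitivity would shorten
it. We call $G$ a \emph{comparability graph} if it has a transitive orientation.

\paragraph{Vertex orderings}
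Let $\prec$ be a linear ordering of $V$. An arc $(u,v)$ is \emph{forward} if
$u\prec v$, and \emph{backward} otherwise. A triple $(a,b,c)$ is \emph{bad} for
$\prec$ if
\[
 a\prec b\prec c,\qquad \{a,b\},\{b,c\}\in E,\qquad \{a,c\}\notin E .
\]
Directly from the definitions, the forward arcs form a transitive orientation if
and only if there is no bad triple.

\paragraph{Topological sorting}
Let $F$ be an acyclic set of arcs. We list the vertices one at a time. An
unlisted vertex $v$ is \emph{available} if every $x$ with $(x,v)\in F$ has been
listed. As $F$ is acyclic, some vertex is available until the list is complete.
If we take an available vertex at each step, all arcs of $F$ are forward in the
resulting ordering.

\section{Implied Orientations}\label{sec:implied}

The two rules of~\cite{FKT} are as follows.
\begin{enumerate}[\bf D1:]
\item \emph{$P_3$ implication.} If $u$ and $w$ are distinct nonadjacent
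neighbors of $v$, then $(u,v)$ forces $(w,v)$, and $(v,u)$ forces $(v,w)$.
\item \emph{Transitivity implication.} The arcs $(u,v)$ and $(v,w)$ together
force $(u,w)$.
\end{enumerate}
Starting from a partial orientation $A$, one carries out implications by adding
forced arcs for as long as new ones arise. A \emph{conflict} occurs if a forced
pair cannot be added, because its reverse is present or because it is not an arc
of $G$. If no conflict occurs, the process ends with a partial orientation that
contains $A$ and is closed under both rules.

We write $A^*$ for the smallest set of arcs that contains $A$ and is closed
under \textbf{D1} alone. This set may contain opposite arcs.

\begin{theorem}\label{thm:main}
Let $A$ be a partial orientation of a finite comparability graph $G$. The
following are equivalent.
\begin{enumerate}[(1)]
\item Some transitive orientation of $G$ contains $A$.
\item Carrying out all $P_3$ implications and transitivity implications,
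starting from $A$, produces no conflict.
\item The set $A^*$ is acyclic.
\end{enumerate}
\end{theorem}

The theorem of Fekete, K\"ohler, and Teich~\cite[Section~4.3]{FKT} is the
equivalence of (1) and (2) when $A$ is the arc set of a partial order.

\section{Extending Partial Orientations by Sorting}\label{sec:extend}

\paragraph{Sorting with priorities}
The following lemma turns any ordering without bad triples into one that also
respects the implied arcs.

\begin{lemma}\label{lem:sort}
Let $G$ be a graph on $\{1,\dots,n\}$ with no bad triple for the natural
ordering $<$. Let $F$ be an acyclic set of arcs of $G$ that is closed under
\textbf{\upshape D1}. Sort $F$ topologically, always taking the smallest
available vertex. Then the resulting ordering $\prec$ has no bad triple.
\end{lemma}

\begin{proof}
All arcs of $F$ are forward for $\prec$. If a vertex $u$ is listed before a
smaller vertex $v$, then $v$ was not available when $u$ was chosen. Thus
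\begin{equation}\label{eq:wait}
 u\prec v \ \text{ and }\ u>v
 \quad\Longrightarrow\quad
 (x,v)\in F \ \text{ for some $x$ with } u\preceq x\prec v .
\end{equation}

Suppose that $\prec$ has a bad triple, and choose one, $(a,b,c)$, with the least
sum of positions in $\prec$. Neither $(a,b)$ nor $(b,c)$ is in $F$, since they
force the backward arcs $(c,b)$ and $(b,a)$, respectively. The triple is not bad
for $<$, so $a>b$ or $b>c$.

\smallskip
\emph{Case 1: $a>b$.}
By \eqref{eq:wait} and $(a,b)\notin F$, there is an arc $(x,b)\in F$ with
$a\prec x\prec b$. The vertex $x$ is adjacent to $a$, or else $(x,b)$ would
force $(a,b)$. It is adjacent to $c$, or else $(x,b)$ would force the backward
arc $(c,b)$. Hence $(a,x,c)$ is bad for $\prec$.

\smallskip
\emph{Case 2: $b>c$.}
By \eqref{eq:wait} and $(b,c)\notin F$, there is an arc $(x,c)\in F$ with
$b\prec x\prec c$. The vertex $x$ is adjacent to $b$, or else $(x,c)$ would
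force $(b,c)$. It is not adjacent to $a$, or else $(x,c)$ would force the
backward arc $(x,a)$, as $\{a,c\}\notin E$. Hence $(a,b,x)$ is bad for $\prec$.

\smallskip
In both cases the new triple has a smaller sum of positions, a contradiction.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}:}
$(1)\Rightarrow(2)$. Let $T\supseteq A$ be a transitive orientation. It is
closed under \textbf{D2} by definition. It is closed under \textbf{D1} because
it orients every edge and has no directed path of two arcs with nonadjacent
ends. So every pair forced from $A$ lies in $T$, and no conflict occurs, in
whatever order the implications are carried out.

$(2)\Rightarrow(3)$. The process ends with a transitive partial orientation that
contains $A$ and is closed under \textbf{D1}. This set is acyclic and contains
$A^*$.

$(3)\Rightarrow(1)$. Take any transitive orientation of $G$, and number the
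vertices $1,\dots,n$ by sorting it topologically. Then $<$ has no bad triple.
Lemma~\ref{lem:sort} with $F=A^*$ gives an ordering without bad triples in which
all arcs of $A^*$ are forward. Its forward arcs form a transitive orientation
containing $A$. \hfill$\Box$

\section{Computational Remarks}\label{sec:comp}

\paragraph{An example}
Let $V=\{1,2,3,4\}$, let every pair except $\{1,2\}$ be an edge, and let
$A=\{(4,1)\}$. The natural ordering has no bad triple, and
$A^*=\{(4,1),(4,2)\}$. The sort returns $3,4,1,2$, whose forward arcs form a
transitive orientation containing $A$. The choice among available vertices
matters: $4,1,3,2$ also respects $A^*$, but has the bad triple $(1,3,2)$. Nor
can the edges left unoriented by $A^*$ simply keep their old directions, as that
would create the cycle $1\to3\to4\to1$.

\paragraph{Running time}
Suppose that a numbering without bad triples is given, and that $A^*$ has
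already been computed. Keep the available vertices in a heap, and keep for each
vertex the number of its unlisted predecessors. The sort then takes
$O(|A^*|+n\log n)$ time and does not read the graph $G$. If it stops early,
$A^*$ has a cycle and no extension exists. Otherwise its output describes an
extension. This bound excludes the cost of finding the numbering and $A^*$, so
it is not an improvement on the linear-time algorithm of~\cite{MRS}.

\end{document}
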